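\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sb}{S_b^{\mathrm{ML}}}
\newcommand{\Sw}{S_w^{\mathrm{ML}}}
\newcommand{\St}{S_t^{\mathrm{ML}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{On the Low-Noise Collapse and High-Dimensional Limits of Orthogonal Multilabel Fisher Discriminants}
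\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many label directions an orthogonal multilabel Fisher discriminant retains under the linear label-effect model, and find that reducing the noise can remove them. At the population level, the trace ratio replaces label directions by pure noise at explicit noise thresholds. For independent labels with orthogonal effects and mean cardinality above one, it eventually keeps only the rarest label. For a fixed sample with vanishing noise, we compute the surviving rank of all four Fisher objectives in terms of two invariants of the labels, a spectrum and a cardinality defect. The ratio trace keeps full rank exactly when the defect is zero, and the trace ratio exactly when the spectrum is also flat. For isotropic Gaussian noise and $d/n\to c\in(0,1)$, we obtain the exact limiting overlap with the signal subspace for all four objectives, every label distribution and every nonsingular signal matrix. The limits are not monotone in the signal strength. The trace ratio has a phase transition \emph{above} which label directions are lost, and a nonzero defect gives the ratio trace a finite optimal signal-to-noise ratio.
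\end{abstract}

\section{Introduction}

Linear Discriminant Analysis (LDA) \citep{fisher1936} compresses labelled data to a few linear features, chosen by comparing two scatter matrices. For $L$ mutually exclusive classes, $L-1$ features keep the class means apart, and less noise makes the task easier. This paper examines what remains of that picture when a sample can carry several labels.

The problem comes from two lines of work.

\paragraph{Orthogonal Fisher objectives.}
An orthonormal projection can be chosen by maximizing a ratio of traces \citep{wang2007,ngo2012}, by maximizing a difference of traces \citep{li2006}, or by orthonormalizing the classical generalized eigenvectors \citep{ye2005}. The last choice solves the ratio trace and determinant ratio problems; see \citet{beck2022} for the relations among the formulations.

\paragraph{Multilabel scatter matrices.}
Multilabel LDA counts a sample once in each of its classes \citep{wang2010,zheng2014}, possibly with weights \citep{xu2018}. \citet{kb2026} combined such scatter matrices with the Stiefel constraint, taking as their central problem
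\begin{equation}\label{eq:central}
\max_{W^\top W=I}\ \frac{\tr(W^\top\Sb W)}{\tr(W^\top\Sw W)} .
\end{equation}
They showed that $\Sb$ can have rank $L$. In the model $x=\mu+Ay+\text{noise}$, they also bounded projected distances from below by Hamming distances between label vectors, with constant $\sigma_{\min}^2(W^\top A)$.

\paragraph{Why the retained rank matters.}
The rank of $\Sb$ counts the directions that are available, and the distance bound is useful only for a projection that captures them. This suggests a question: \emph{given as many output dimensions as there are label directions, how many of those directions does the optimizer keep?} One might expect it to keep all of them once the noise is small. However, the members of a multilabel class differ in their other labels, so $\Sw$ contains signal. The denominator in \eqref{eq:central} therefore penalizes the directions that the method is meant to find.

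\paragraph{The gap.}
We know of no earlier answer. The closest results are the following.
\begin{itemize}
\item \textbf{Multilabel estimation bounds.} \citet{kb2026} bound the distance from the trace difference and generalized eigenspace estimators to their own population targets, assuming a spectral gap. They do not identify the limit of \eqref{eq:central}. Their upper bounds also do not determine whether the error can grow with the signal.
\item \textbf{Comparisons of objectives.} The preference of the trace ratio for directions of small variance is known and motivates the ratio-sum criterion of \citet{wang2022}. \citet{ferrandi2022} compare the trace ratio with classical LDA and study its sensitivity to contamination. Both papers concern single-label data, for which the loss of rank studied here does not occur.
\item \textbf{High-dimensional discriminant analysis.} Proportional asymptotics are available for single-label LDA \citep{bian2014,dobriban2018} and for class-weighted least squares \citep{thrampoulidis2020}. They do not cover the trace ratio or the multilabel scatter matrices.
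\end{itemize}

\paragraph{Contributions.}
We answer the question in three regimes. The answers involve the number $q$ of label directions, a label spectrum $\tau_1\le\dots\le\tau_q$, and a cardinality defect $\nu$ (Definition~\ref{def:inv}).
\begin{enumerate}
\item \textbf{Population collapse} (Section~\ref{sec:pop}): the exact noise levels at which \eqref{eq:central} discards each direction, and a sharp ceiling on its smallest output signal-to-noise ratio, uniform in $A$.
\item \textbf{Surviving rank} (Section~\ref{sec:fixed}): for a fixed sample and any noise distribution with a density, the low-noise rank is $q-\nu$ for the ratio trace and determinant ratio. It is $\#\{j:\tau_j<2\}$ for the trace difference when no $\tau_j$ equals $2$. For the trace ratio it is the multiplicity of $\tau_1$ or zero, according to an explicit criterion.
\item \textbf{High-dimensional limits} (Section~\ref{sec:hd}): exact subspace overlaps for all four objectives when $d/n\to c\in(0,1)$, obtained from a single $q\times q$ matrix function.
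\end{enumerate}

\section{Preliminaries}

\subsection{Notation}

Labels $y\in\{0,1\}^L$ have law $P$, with marginals $\pi_\ell>0$. Except in Section~\ref{sec:pop}, every label vector is assumed to be nonzero. We write:
\begin{itemize}
\item $k=\sum_\ell y_\ell$ for the cardinality, $\bar k=\E k$, and $D_\pi=\diag(\pi_\ell)$;
\item $q\ge1$ for the rank of $\operatorname{Cov}(y)$;
\item $f=f(y)\in\R^q$ for whitened labels, so that $y=\pi+Rf$, $\E f=0$, $\E ff^\top=I_q$, and $R=\E yf^\top$ has rank $q$;
\item $\cA\subseteq L^2(P)$ for the affine functions of $y$, which have the orthonormal basis $1,f_1,\dots,f_q$;
\item $s_1\ge s_2\ge\cdots$ for singular values and $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues;
\item $[M]_+$ for the positive part of a symmetric matrix, $M^+$ for a pseudoinverse, and $\Lambda(M)=\lambda_1(M)+\dots+\lambda_q(M)$.
\end{itemize}
A \emph{frame} is a matrix $W\in\R^{d\times q}$ with $W^\top W=I_q$. By Ky Fan's principle, $\Lambda(M)$ is the minimum of $\tr(W^\top MW)$ over frames. The minimizers, which we call \emph{bottom frames}, are the frames whose column space is spanned by eigenvectors for $\lambda_1(M),\dots,\lambda_q(M)$.

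\subsection{The Model and Its Label Invariants}

In the linear label-effect model of \citet{kb2026},
\begin{equation}\label{eq:model}
x_i=\mu+Ay_i+\sigma\varepsilon_i,\qquad A=[\alpha_1,\dots,\alpha_L]\in\R^{d\times L},
\end{equation}
with noise independent of the labels. Put $C=AR$. Throughout, $C$ has rank $q$ and $d\ge2q$. The \emph{signal subspace} is $\cS=\col(C)$. Since $W^\top A(y-y')=W^\top C(f(y)-f(y'))$, the singular values of $W^\top C$ measure how well $W$ preserves label differences.

\begin{definition}[Label spectrum and cardinality defect]\label{def:inv}
Let
\[
B=R^\top D_\pi^{-1}R,\qquad T=\E[kff^\top],\qquad \cV=\{v\in\R^q: k\,f^\top v\in\cA\}.
\]
The \emph{label spectrum} $\tau_1\le\dots\le\tau_q$ consists of the eigenvalues of $B^{-1}T$. It is \emph{flat} if $\tau_1=\tau_q$. We write $\cE=\ker(T-\tau_1B)$ and $m=\dim\cE$. The \emph{cardinality defect} is $\nu=q-\dim\cV$.
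\end{definition}

\begin{lemma}[Basic properties]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(i)] $0\prec B\preceq T$, so $\tau_1\ge1$.
\item[(ii)] If $k$ is constant, then $T=kI$ and $\nu=0$. For single-label data, $B=T=I$.
\item[(iii)] Suppose the support of $P$ consists of all $L$ singletons and a nonempty set $\mathcal Y$ of vectors with $k\ge2$. Then $q=L$, and $\nu$ is the affine dimension of $\mathcal Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $B\succ0$ because $R$ has rank $q$. By Cauchy--Schwarz,
\[
v^\top Bv=\sum_\ell\frac{(\E[y_\ell f^\top v])^2}{\pi_\ell}\le\sum_\ell\E[y_\ell(f^\top v)^2]=v^\top Tv .
\]
(ii) The first claim is immediate. The eigenvalues of $B$ are the nonzero eigenvalues of $D_\pi^{-1}\operatorname{Cov}(y)$. For single labels this matrix is the idempotent $I-\one\pi^\top$.

(iii) The support affinely spans $\R^L$, so $q=L$. An affine function vanishing on the singletons is a multiple of $k-1$. Hence, for $a\in\cA$, we have $(k-1)a\in\cA$ exactly when $a$ is constant on $\mathcal Y$. The codimension of this condition is the affine dimension of $\mathcal Y$.
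\end{proof}

\subsection{Scatter Matrices and Fisher Objectives}

Let $\bar x$ be the sample mean, and let $\bar x_\ell$ be the mean of the $n_\ell$ samples with label $\ell$. We use the scatter matrices of \citet{kb2026}, divided by $n$:
\[
\Sb=\sum_\ell\frac{n_\ell}{n}(\bar x_\ell-\bar x)(\bar x_\ell-\bar x)^\top,\qquad
\Sw=\frac1n\sum_{i,\ell}y_{i\ell}(x_i-\bar x_\ell)(x_i-\bar x_\ell)^\top .
\]
Their sum is $\St=n^{-1}\tilde X^\top K\tilde X$, where $\tilde X$ is the centered data matrix and $K=\diag(k_1,\dots,k_n)$. Write $W_b=W^\top\Sb W$ and $W_w=W^\top\Sw W$. The trace ratio, trace difference, ratio trace and determinant ratio are
\[
J_{\rm TR}=\frac{\tr W_b}{\tr W_w},\qquad J_{\rm TD}=\tr(W_b-W_w),\qquad
J_{\rm RT}=\tr(W_w^{-1}W_b),\qquad J_{\rm DR}=\frac{\det W_b}{\det W_w}.
\]
Each is maximized over frames, so the output dimension is $q$. The following description of the maximizers is standard \citep{ngo2012,beck2022}.

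\begin{lemma}[Spectral form of the optimizers]\label{lem:opt}
Suppose $\Sw\succ0$ and $\rank\Sb=q$, and let $M(t)=\St-t\Sb$.
\begin{enumerate}
\item[(i)] The maximizers of $J_{\rm TD}$ are the bottom frames of $M(2)$.
\item[(ii)] The function $\Lambda(M(t))$ has a unique zero $t^*>1$, and the maximizers of $J_{\rm TR}$ are the bottom frames of $M(t^*)$.
\item[(iii)] The maximizers of $J_{\rm RT}$ and of $J_{\rm DR}$ are the frames spanning $(\St)^{-1}\col(\Sb)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\Sw-\Sb=M(2)$. For (ii), put $t^*=1+1/\max J_{\rm TR}$. Then $\tr(W^\top M(t^*)W)\ge0$, with equality exactly at the maximizers. Thus $\Lambda(M(t))$ is positive for $t<t^*$ and negative for $t>t^*$.

In (iii), both objectives depend only on $\col(W)$. They are the sum and the product of the eigenvalues of $W_w^{-1}W_b$. By Poincar\'e separation, they are maximal exactly when these are the $q$ nonzero eigenvalues of $(\Sw)^{-1}\Sb$. This happens only on the corresponding generalized eigenspace, which is $(\St)^{-1}\col(\Sb)$.
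\end{proof}

The subspace in (iii) is also the common optimizer of all four objectives under the constraint $W^\top\St W=I$ \citep{kb2026}. Our results on the ratio trace therefore describe that subspace too.

\section{Population Collapse of the Trace Ratio}\label{sec:pop}

Suppose the samples are i.i.d., with $\E\varepsilon_i=0$ and $\operatorname{Cov}(\varepsilon_i)=\Sigma\succ0$. For fixed $d$, the law of large numbers gives
\begin{equation}\label{eq:pop}
\Sb\to CBC^\top,\qquad \St\to CTC^\top+\bar k\sigma^2\Sigma .
\end{equation}
A \emph{population maximizer} solves \eqref{eq:central} for these limits.

\subsection{A Perturbation Bound}

We first show that a small noise level leaves the trace ratio at most $m$ label directions.

\begin{lemma}[Low-noise trace ratio]\label{lem:pin}
Suppose that, as $\epsilon\to0$, we have $G=C+O(\epsilon)$, $\Sb=GBG^\top$, $\St=GTG^\top+O(\epsilon)$ and $\Sw\succ0$. Then $t^*\le\tau_1+O(\epsilon)$, and every maximizer of $J_{\rm TR}$ satisfies $s_{m+1}(W^\top C)=O(\epsilon)$. If $\limsup t^*<\tau_1$, then $W^\top C=O(\epsilon)$.
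\end{lemma}

\begin{proof}
The form $M(t^*)$ is $O(\epsilon)$ on $\ker G^\top$, which has dimension at least $q$. Hence $\lambda_q(M(t^*))\le O(\epsilon)$. The $q$ smallest eigenvalues sum to zero, so all of them are $O(\epsilon)$. It follows that
\[
G(T-t^*B)G^\top\succeq-O(\epsilon)I,\qquad G(T-t^*B)G^\top W=O(\epsilon).
\]
Since $s_q(G)$ is bounded below, $t^*\le\tau_1+O(\epsilon)$ and $(T-t^*B)C^\top W=O(\epsilon)$. In a fixed eigenbasis, $B^{-1}(T-t^*B)$ has diagonal entries $\tau_j-t^*$. Those with $j>m$ stay away from zero, and all of them do if $\limsup t^*<\tau_1$.
\end{proof}

\subsection{Collapse Theorem}

\begin{theorem}[Exact collapse thresholds]\label{thm:pop}
Let $\Sigma=I$, and define $0=\sigma_1=\dots=\sigma_m<\sigma_{m+1}\le\dots\le\sigma_q$ by
\begin{equation}\label{eq:thresholds}
\sigma_j^2=\frac{1}{q\bar k}\tr\bigl[C(\tau_jB-T)C^\top\bigr]_+ .
\end{equation}
\begin{enumerate}
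\item[(i)] Suppose $\sigma\notin\{\sigma_1,\dots,\sigma_q\}$, and let $r=\#\{j:\sigma_j<\sigma\}$. There is an $r$-dimensional subspace $\mathcal U\subseteq\cS$ such that the population maximizers are exactly the frames spanning $\mathcal U\oplus\mathcal U'$, where $\mathcal U'\subseteq\cS^\perp$ is arbitrary of dimension $q-r$.
\item[(ii)] In the setting of (i), take any sequence of sample maximizers. Almost surely, $r$ of their principal angles with $\cS$ tend to $0$ and the other $q-r$ tend to $\pi/2$.
\item[(iii)] If the label spectrum is not flat, then for all $A$ and $\sigma$, every population maximizer satisfies
\begin{equation}\label{eq:ceiling}
\frac{s_q^2(W^\top C)}{\sigma^2}\le\frac{q\bar k}{\tr(\tau_qB-T)} .
\end{equation}
The constant is best possible for each $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $M(t)=\bar k\sigma^2I+C(T-tB)C^\top$. The second term has rank at most $q$ and at least $q$ zero eigenvalues. Therefore
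\[
\Lambda(M(t))=q\bar k\sigma^2-\phi(t),\qquad \phi(t)=\tr[C(tB-T)C^\top]_+ .
\]
The function $\phi$ vanishes for $t\le\tau_1$ and increases strictly afterwards. This gives the ordering of the thresholds. It also shows that $t^*-\tau_j$ has the sign of $\sigma-\sigma_j$. By Sylvester's law of inertia, $C(T-t^*B)C^\top$ has exactly $r$ negative eigenvalues and has kernel $\cS^\perp$. Let $\mathcal U$ be its negative eigenspace and apply Lemma~\ref{lem:opt}(ii).

(ii) The limit of $\Sw$ is positive definite, so $J_{\rm TR}$ converges uniformly on the compact set of frames. Every limit point of sample maximizers is thus a population maximizer.

(iii) If $\sigma<\sigma_q$, then $t^*<\tau_q$, so $C(T-t^*B)C^\top$ has an eigenvector in $\cS$ with positive eigenvalue. This vector is orthogonal to every bottom frame, and $s_q(W^\top C)=0$. If $\sigma\ge\sigma_q$, then $\tau_qB-T\succeq0$ gives
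\[
s_q^2(W^\top C)\tr(\tau_qB-T)\le s_q^2(C)\tr(\tau_qB-T)\le q\bar k\sigma_q^2\le q\bar k\sigma^2 .
\]
Equality is approached by choosing $A$ with $C^\top C=I$ and letting $\sigma\downarrow\sigma_q$.
\end{proof}

\begin{remark}[General noise covariance]
For any $\Sigma\succ0$, Lemma~\ref{lem:pin} applies to \eqref{eq:pop} with $\epsilon=\sigma^2$. It gives $s_{m+1}^2(W^\top C)/\sigma^2=O(\sigma^2)$. All but $m$ of the output signal-to-noise ratios therefore tend to zero as the input signal-to-noise ratio tends to infinity.
\end{remark}

\subsection{Consequences and the Single-Label Case}

For single-label data the spectrum is flat, all thresholds vanish, and the population maximizer in Theorem~\ref{thm:pop} spans $\cS$ at every noise level. Independent labels already behave differently.

\begin{corollary}[Only the rarest label is kept]\label{cor:rare}
Let $\Sigma=I$. Suppose the labels are independent, $0<\pi_1<\pi_2\le\dots\le\pi_L<1$, $\bar k>1$, and the effects $\alpha_\ell$ are orthogonal. If
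\[
\sigma^2<\frac{\|\alpha_1\|^2\,\pi_1(1-\pi_1)(\pi_2-\pi_1)(\bar k-1)}{L\,\bar k\,(1-\pi_2)},
\]
then $W^\top x$ is independent of $(y_2,\dots,y_L)$ for every population maximizer $W$.
\end{corollary}

\begin{proof}
Take $f_\ell=(y_\ell-\pi_\ell)/\sqrt{\pi_\ell(1-\pi_\ell)}$. Then $B=\diag(1-\pi_\ell)$ and $T=\diag(\bar k+1-2\pi_\ell)$, so $\tau_\ell=2+(\bar k-1)/(1-\pi_\ell)$. The displayed bound is $\sigma_2^2$, and below it $\mathcal U=\operatorname{span}(\alpha_1)$. Hence $W^\top\alpha_\ell=0$ for $\ell\ge2$.
\end{proof}

\section{Surviving Rank of the Four Objectives}\label{sec:fixed}

In the isotropic population problem, the ratio trace recovers $\cS$ at every noise level. A finite sample introduces a second way to lose directions, which affects the ratio trace as well.

In this section the labels $y_1,\dots,y_n$ are fixed, $P$ is their empirical law, and $2q\le d\le n-2q-1$. The noise matrix $E\in\R^{n\times d}$, with rows $\varepsilon_i^\top$, may have any distribution with a Lebesgue density. We draw it once and let $\sigma\to0$. Implied constants may depend on $A$, $E$ and the labels.

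\begin{definition}[Surviving rank]
An objective has \emph{surviving rank} $r$ if every choice of maximizers $W_\sigma$ satisfies
\[
\liminf_{\sigma\to0}s_r(W_\sigma^\top C)>0,\qquad s_{r+1}(W_\sigma^\top C)=O(\sigma).
\]
The first condition is omitted when $r=0$, and the second when $r=q$.
\end{definition}

\subsection{Decomposition of the Scatter Matrices}

Let $F$ have rows $f(y_i)^\top$, and let $\Pi$ be the orthogonal projector onto $\col[\one,F]^\perp$. Define
\[
G=C+\frac{\sigma}{n}E^\top F,\qquad \Gamma=\frac1nE^\top\Pi KF,\qquad \Omega=\frac1nE^\top\Pi K\Pi E .
\]

\begin{lemma}[Exact decomposition]\label{lem:decomp}
We have $\ker(\Pi KF)=\cV$ and
\begin{equation}\label{eq:decomp}
\Sb=GBG^\top,\qquad \St=GTG^\top+\sigma(G\Gamma^\top+\Gamma G^\top)+\sigma^2\Omega .
\end{equation}
Almost surely, $\Omega\succ0$ and $\Sw\succ0$ for all $\sigma>0$.
\end{lemma}

\begin{proof}
The kernel identity is the definition of $\cV$. Since $F^\top\one=0$ and $F^\top F=nI$, we have $\tilde X=FG^\top+\sigma\Pi E$. This gives the formula for $\St$. The vector $\pi_\ell(\bar x_\ell-\bar x)$ is column $\ell$ of $GR^\top$, which gives the formula for $\Sb$.

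Let $\mathcal Z$ be the space of centered vectors in $\R^n$ that are constant on each label class. If $\xi\in\mathcal Z$ and $F^\top\xi=0$, then all class means of $\xi$ vanish, so $\xi=0$. Thus $\dim\mathcal Z\le q$. Since $\rank\Pi\ge d+q$, almost surely $\Pi Ew\in\Pi\mathcal Z$ implies $w=0$. Each of $w^\top\Omega w=0$ and $w^\top\Sw w=0$ implies this membership, the latter because it forces $\tilde Xw\in\mathcal Z$.
\end{proof}

\subsection{Surviving Rank Theorem}

Put $\Delta=T-\tau_1B\succeq0$ and $\Omega'=\Omega-\Gamma\Delta^+\Gamma^\top$. Let $\gamma$ be the sum of the $q$ smallest eigenvalues of the compression of $\Omega'$ to $\cS^\perp$. It does not depend on $\sigma$.

\begin{theorem}[Surviving rank]\label{thm:fixed}
The following hold almost surely.
\begin{enumerate}
\item[(i)] The ratio trace and determinant ratio have surviving rank $q-\nu$.
\item[(ii)] If no $\tau_j$ equals $2$, the trace difference has surviving rank $\#\{j:\tau_j<2\}$.
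\item[(iii)] The trace ratio has surviving rank $m$ if $\cE\subseteq\cV$ and $\gamma>0$, and surviving rank $0$ otherwise. Both conditions hold when $\nu=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\sigma$ small enough that $G$ has rank $q$.

(i) Let $Q_\sigma$ be the orthogonal projector onto $\ker G^\top$. By Lemma~\ref{lem:opt}(iii), the optimal subspace is $\{w:Q_\sigma\St w=0\}$. By \eqref{eq:decomp}, its element with $G^\top w=v$ is
\[
w(v)=(G^+)^\top v-(Q_\sigma\Omega Q_\sigma)^+\bigl(\sigma^{-1}\Gamma+\Omega(G^+)^\top\bigr)v .
\]
The matrix $\Gamma$ vanishes on $\cV$, so $\|w(v)\|=O(\|v\|)$ there. Since $d-q\ge\nu$, the matrix $Q_0\Gamma=n^{-1}(EQ_0)^\top\Pi KF$ has rank $\nu$ almost surely. It is therefore injective on $\cV^\perp$, where consequently $\|v\|=O(\sigma\|w(v)\|)$. The singular values of $G^\top W$ are the min--max values of $\|v\|/\|w(v)\|$. Hence $q-\nu$ of them are bounded below and the other $\nu$ are $O(\sigma)$. Finally, $G-C=O(\sigma)$.

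(ii) We have $M(2)=C(T-2B)C^\top+O(\sigma)$. The leading term has a negative eigenspace inside $\cS$, of the stated dimension. Its kernel is $\cS^\perp$, of dimension at least $q$. The spectral projectors of these two separated groups of eigenvalues move by $O(\sigma)$. Every bottom frame spans the perturbed negative eigenspace together with a subspace of the perturbed kernel, which proves the claim.

(iii) By Lemma~\ref{lem:pin} with $\epsilon=\sigma$, we always have $s_{m+1}(W^\top C)=O(\sigma)$. Moreover, the surviving rank is zero unless $t^*\to\tau_1$ along some sequence $\sigma\to0$. By Lemma~\ref{lem:density} in Appendix~\ref{app:generic}, $\Omega'$ has a density and $\gamma\ne0$ almost surely. There are three cases.

\medskip\noindent\emph{Case 1: $\cE\not\subseteq\cV$.}
Fix $v\in\cE\setminus\cV$ and a unit vector $e\in\cS^\perp$. Almost surely $e^\top\Gamma v\ne0$. For $a\in\R$, put $w=e+(G^+)^\top(\sigma av-G^\top e)$. Then $w\to e$ and $G^\top w=\sigma av$. If $t^*\to\tau_1$ along a sequence, \eqref{eq:decomp} gives
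\[
\sigma^{-2}w^\top M(t^*)w\to2a\,e^\top\Gamma v+e^\top\Omega e ,
\]
which can be made arbitrarily negative by the choice of $a$. On the other hand, the form $M(t^*)$ equals $\sigma^2\Omega$ on $\ker G^\top$, so $\lambda_q(M(t^*))\le\sigma^2\|\Omega\|$. Since $\Lambda(M(t^*))=0$, we get $\lambda_1(M(t^*))\ge-(q-1)\sigma^2\|\Omega\|$. This is a contradiction, so the surviving rank is zero.

\medskip\noindent\emph{Case 2: $\cE\subseteq\cV$ and $\gamma<0$.}
The inclusion gives $\Gamma=\Gamma\Delta^+\Delta$. With $G'=G+\sigma\Gamma\Delta^+$, completing the square yields
\begin{equation}\label{eq:square}
M(\tau_1)=G'\Delta G'^\top+\sigma^2\Omega' .
\end{equation}
Choose frames $W$ in $\ker G'^\top$ converging to a frame in $\cS^\perp$ that attains $\gamma$. They satisfy $G^\top W=O(\sigma)$, so
\[
0\le\tr(W^\top M(t^*)W)=\sigma^2\bigl(\gamma+o(1)+O(|\tau_1-t^*|)\bigr).
\]
This excludes $t^*\to\tau_1$ along any sequence, and the surviving rank is again zero.

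\medskip\noindent\emph{Case 3: $\cE\subseteq\cV$ and $\gamma>0$.}
Identity \eqref{eq:square} still holds, so the maximizers of $J_{\rm TR}$ minimize
\[
\rho_\sigma(W)=\frac{\sigma^{-2}\|\Delta^{1/2}G'^\top W\|_F^2+\tr(W^\top\Omega'W)}{\tr(W^\top GBG^\top W)} .
\]
Let $\cH=\ker(\Delta C^\top)$. Let $\beta<\infty$ be the infimum of
\[
\rho_0(W)=\frac{\tr(W^\top\Omega'W)}{\tr(W^\top CBC^\top W)}
\]
over frames in $\cH$ with $C^\top W\ne0$. Each such frame is a limit of frames in $\ker(\Delta G'^\top)$, so $\limsup_{\sigma\to0}\min\rho_\sigma\le\beta$.

Let $W_0$ be a limit point of minimizers of $\rho_\sigma$. Their numerators are bounded above, so $W_0$ lies in $\cH$. If $C^\top W_0=0$, the denominators would tend to zero while the numerators remained at least $\gamma-o(1)$, which is impossible. Hence $C^\top W_0\ne0$, and dropping the nonnegative first term of the numerator gives $\rho_0(W_0)\le\beta$. Thus $\beta$ is finite and is attained at $W_0$.

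It follows that $\tr(W^\top(\Omega'-\beta CBC^\top)W)\ge0$ for all frames in $\cH$, with equality at $W_0$. For frames in $\cS^\perp$ this uses $\gamma>0$. The compression of $CBC^\top$ to $\cH$ has rank $m$, because $C^\top\cH=\cE$. Lemma~\ref{lem:generic} now gives $\rank(C^\top W_0)\ge m$. This holds for every limit point, so $\liminf s_m(W_\sigma^\top C)>0$.

\medskip
Finally, if $\nu=0$, then $\cV=\R^q$ and $\Omega'=\Omega\succ0$.
\end{proof}

\begin{corollary}[Label matrices without loss]\label{cor:class}
Almost surely, the ratio trace and determinant ratio have full surviving rank if and only if $\nu=0$. The trace ratio has full surviving rank if and only if $\nu=0$ and the label spectrum is flat. In particular, all three lose rank whenever the sample contains every singleton and two distinct label vectors with $k\ge2$.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:fixed}(iii), full rank requires $\R^q=\cE\subseteq\cV$, and this condition suffices. The last statement follows from Lemma~\ref{lem:basic}(iii).
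\end{proof}

\begin{remark}[Singletons and pairs]
Suppose $L\ge3$ and the observed label vectors are exactly the singletons and the pairs. Then $q=L$ and $\nu=L-1$. The between-class scatter has the maximal rank $L$, but the ratio trace has surviving rank one. The space $\cV$ corresponds to the function $k-\bar k$, so the surviving direction records only the number of labels.
\end{remark}

\section{High-Dimensional Limits}\label{sec:hd}

We now compute the loss at every signal strength. We assume:
\begin{enumerate}
\item[(A1)] The labels are i.i.d.\ from a fixed law $P$, and the $\varepsilon_i$ are independent $\mathcal N(0,I_d)$ vectors.
\item[(A2)] $d/n\to c\in(0,1)$, and the signal matrix $S=C^\top C/\sigma^2\succ0$ is fixed.
\end{enumerate}
Let $U=C(C^\top C)^{-1/2}$. The eigenvalues of the \emph{overlap matrix} $U^\top WW^\top U$ are the squared cosines of the principal angles between $\col(W)$ and $\cS$.

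\subsection{The Limit Theorem}

\paragraph{Intuition.}
In a finite sample, noise coordinates can imitate a nonaffine function of the labels. When $\nu>0$, adding such a function lowers the cardinality-weighted total scatter without changing any class mean. The optimizer therefore tilts out of $\cS$. The function $h$ below is this added component, and $1/g$ is its price.

\medskip
For $g>0$, define symmetric $q\times q$ matrices $T_g$ and $V_g$ by
\begin{equation}\label{eq:Tg}
v^\top T_gv=\min_{h\in\cA^\perp}\E\bigl[k(f^\top v+h)^2+h^2/g\bigr],\qquad v^\top V_gv=\E h_v^2 .
\end{equation}
Here $h_v$ is the unique minimizer, which is linear in $v$. It vanishes exactly when $kf^\top v\in\cA$, so $\ker V_g=\cV$. The envelope identity gives $dT_g/dg=-V_g/g^2$. Next put
\[
\zeta(g)=\E\frac{k}{1+gk}-\frac cg,\qquad \chi(g)=\frac1c\,\E\Bigl(\frac{gk}{1+gk}\Bigr)^2 ,
\]
so that $\zeta'(g)=c(1-\chi(g))/g^2$. The increasing function $\chi$ equals one at a unique point $g_*$. The function $\zeta$ maps $(0,g_*)$ increasingly onto $(-\infty,z_*)$, where $z_*=\zeta(g_*)$. We have $z_*>0$, since $g_*z_*=\E[u-u^2]$ for $u=g_*k/(1+g_*k)$. Let $g_0<g_*$ be the zero of $\zeta$ in this interval. Finally, define
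\begin{equation}\label{eq:Psi}
\Psi_g=T_g+\frac cg(S+cI)^{-1},\qquad
N_g=\frac{(S+cI)^{-1}+V_g/c}{1-\chi(g)},\qquad
\Xi=S^{1/2}(S+cI)^{-1}.
\end{equation}

The eigenvalues $t_1(g)\le\dots\le t_q(g)$ of $B^{-1}\Psi_g$ are continuous and strictly decreasing in $g$, and they tend to infinity as $g\to0$. Call the index $j$ \emph{active at $t$} if $t>t_j(g_*)$. In that case let $g_j(t)<g_*$ solve $t_j(g)=t$, and otherwise let $g_j(t)=g_*$. Set
\[
\mathcal O(t)=\sum_g\Xi\,Z_g(Z_g^\top N_gZ_g)^{-1}Z_g^\top\,\Xi .
\]
The sum is over the distinct values $g<g_*$ among the $g_j(t)$, and the columns of $Z_g$ are a basis of $\ker(\Psi_g-tB)$.

\begin{theorem}[Exact limits of the four objectives]\label{thm:hd}
Under (A1)--(A2), the following limits hold in probability for any choice of maximizers.
\begin{enumerate}
\item[(i)] For $t\ge0$ and $j\le q$, $\lambda_j(M(t))/\sigma^2\to\zeta(g_j(t))$.
\item[(ii)] For the trace ratio, $t^*$ tends to the unique solution $t_\infty$ of $\sum_{j=1}^q\zeta(g_j(t))=0$, and the overlap matrix tends to $\mathcal O(t_\infty)$.
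\item[(iii)] For the trace difference, the overlap matrix tends to $\mathcal O(2)$.
\item[(iv)] For the ratio trace and determinant ratio, the overlap matrix tends to $\Xi N_{g_0}^{-1}\Xi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hd}. It allows repeated eigenvalues and critical parameters, and it does not require $S$, $B$ and $T$ to commute. The next two corollaries make the limits explicit.

\subsection{Phase Transition of the Trace Ratio}

\begin{corollary}[An upper signal threshold]\label{cor:window}
Suppose $k$ is constant and $S=sI$. Let $u_j=\max\{\sqrt c,\ c+(s+c)(t/\tau_j-1)\}$, where $t$ is determined by $\sum_j(u_j+c/u_j)=q(1+c)$. The limiting squared cosines for the trace ratio are
\[
\frac{s}{s+c}\Bigl(1-\frac{c}{u_j^2}\Bigr),\qquad j=1,\dots,q .
\]
The $j$th of them is positive if and only if
\begin{equation}\label{eq:window}
\sum_{i<j}\frac{x_{ij}^2}{x_{ij}+\sqrt c}<q(1-\sqrt c)^2,\qquad
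x_{ij}=(s+\sqrt c)\Bigl(\frac{\tau_j}{\tau_i}-1\Bigr).
\end{equation}
For $j>m$, the values of $s>0$ satisfying \eqref{eq:window} form a bounded, possibly empty, interval with left endpoint $0$.
\end{corollary}

\begin{proof}
Here $T_g=kI$ and $V_g=0$. In the variable $u=c+c/(gk)$,
\[
t_j(g)=\tau_j\frac{s+u}{s+c},\qquad \chi=\frac c{u^2},\qquad
\frac\zeta k=1+c-u-\frac cu=(1-\sqrt c)^2-\frac{(u-\sqrt c)^2}{u},
\]
and $g_*$ corresponds to $u=\sqrt c$. Theorem~\ref{thm:hd}(ii) gives the cosines. The index $j$ is active at $t_\infty$ exactly when $\sum_i\zeta(g_i(t))>0$ at $t=t_j(g_*)$. At that point $u_i=\sqrt c+x_{ij}$ for $i<j$, and $u_i=\sqrt c$ for $i\ge j$. This gives \eqref{eq:window}. For $j>m$, its left side increases to infinity with $s$.
\end{proof}

For a flat spectrum all $u_j$ equal one, and every squared cosine is $(1-c)s/(s+c)$, the familiar value for two-class LDA. For any other spectrum, some cosine is zero for all large $s$.

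\subsection{Optimal Signal Strength for the Ratio Trace}

\begin{corollary}[Nonmonotone error]\label{cor:rt}
Let $\omega_1\ge\dots\ge\omega_q$ be the eigenvalues of $V_{g_0}$, of which exactly $\nu$ are positive.
\begin{enumerate}
\item[(i)] If $S=sI$, the limiting squared cosines for the ratio trace are
\begin{equation}\label{eq:rt}
\frac{1-\chi(g_0)}{1+c/s+\omega_j(s+c)^2/(cs)} .
\end{equation}
For $j\le\nu$, this is largest at $s=c\sqrt{1+1/\omega_j}$ and tends to zero as $s\to\infty$.
\item[(ii)] If $\nu>0$, then for every $S$ the limit of $s_q^2(W^\top C)/\sigma^2$ is at most $c(1-\chi(g_0))/\omega_1$. The constant is best possible.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Substitute $S=sI$ in Theorem~\ref{thm:hd}(iv). The denominator of \eqref{eq:rt} equals $1+2\omega_j+(1+\omega_j)c/s+\omega_js/c$, which gives the maximizer.

(ii) The matrix $C^\top WW^\top C/\sigma^2$ tends to $DN_{g_0}^{-1}D$, where $D=S(S+cI)^{-1}$ is a contraction. Its smallest eigenvalue is at most $1/\|N_{g_0}\|\le c(1-\chi(g_0))/\omega_1$. Equality is approached as $S=sI\to\infty$.
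\end{proof}

\begin{remark}[Comparison with the minimax rate]
Let $\delta_j$ be the singular values of the map sending $v$ to the projection of $kf^\top v$ on $\cA^\perp$. As $c\to0$, we have $g_0=c/\bar k+O(c^2)$, and \eqref{eq:Tg} gives $\omega_j=g_0^2\delta_j^2+O(g_0^3)$. For fixed $s$, the limiting squared sines are therefore
\[
c\Bigl(\frac1s+\frac{\E k^2}{\bar k^2}+\frac{s\,\delta_j^2}{\bar k^2}\Bigr)+O(c^2).
\]
The minimax lower bound stated by \citet{kb2026} has the order $c/s$ of the first term. They ask about the condition-number factor that separates it from their upper bound for this estimator. For large $s$, the condition number $\kappa$ of the population total scatter is of order $s$. When $\nu>0$, the error of the estimator itself thus exceeds $c/s$ by a factor of order $\kappa^2$, and no sharper analysis can close that gap.
\end{remark}

\section{Discussion}

\subsection{Connections to Existing Methods}

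\paragraph{Spiked random matrices.}
In spiked models, a direction becomes visible when its signal exceeds a threshold \citep{bbp2005,bgn2011}. The proof of Theorem~\ref{thm:hd} uses the finite-rank resolvent reduction of \citet{bgn2011}. The reversed inequality \eqref{eq:window} comes from the equation for $t^*$, which couples the directions: a stronger leading direction lowers $t^*$ and pushes the others into the noise spectrum.

\paragraph{Block designs.}
At constant cardinality, one can regard samples as blocks and labels as treatments. The numbers $1-1/\tau_j$ are then the canonical efficiency factors of the design that are smaller than one \citep{james1971}. Balanced incomplete block designs therefore satisfy both conditions of Corollary~\ref{cor:class}.

\paragraph{Choice of centering.}
We follow \citet{kb2026} in using the ordinary sample mean. The scatter matrices in \citet{zheng2014} use a cardinality-weighted mean. The two conventions agree at constant cardinality, so Corollary~\ref{cor:window} applies to both.

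\subsection{Practical Implications}

\paragraph{Checking the labels.}
The spectrum and the defect can be computed from the label matrix before any features are examined. They show which objectives are exposed to a loss of rank.

\paragraph{Regularization.}
Adding $\lambda I$ to $\Sw$ replaces $\bar k\sigma^2$ by $\bar k\sigma^2+\lambda$ in Theorem~\ref{thm:pop}. Every population maximizer then spans $\cS$ exactly when $\lambda>\bar k(\sigma_q^2-\sigma^2)$. For a nonflat spectrum and small noise, the ridge must have the scale of the signal.

\paragraph{Removing the cardinality weights.}
Replacing $K$ by $I$ in the subspace of Lemma~\ref{lem:opt}(iii) gives the subspace of canonical correlation analysis between $x$ and $y$ \citep{sun2011}. Then $\Gamma=0$, and the proof of Theorem~\ref{thm:fixed}(i) gives full surviving rank for every label matrix.

\subsection{Limitations and Open Questions}

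We take the output dimension to be $q$ and assume $d\ge2q$. Theorem~\ref{thm:fixed}(ii) excludes the boundary value $\tau_j=2$. Theorem~\ref{thm:hd} assumes isotropic Gaussian noise, $c<1$, and a fixed number of labels. Our results concern linear preservation of label differences. Since the set of label vectors is finite, a nonlinear decoder may still separate them after a loss of rank, although this is impossible in Corollary~\ref{cor:rare} and in the first example below. It remains open whether a weighting of the kind studied by \citet{xu2018} can prevent collapse for broad classes of label distributions.

\section{Worked Examples}

The following values are evaluations of the proved formulas, not simulations. In both examples $S=sI$.

\subsection{Two Correlated Attributes (Theorem~\ref{thm:pop}, Corollary~\ref{cor:window})}

Let $a_1,a_2\in\{\pm1\}$ be balanced attributes with correlation $\rho\in(0,1)$, each encoded by two labels. Then $L=4$, $k=q=2$, $\tau_1=2/(1+\rho)$ and $\tau_2=2/(1-\rho)$.

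The population trace ratio collapses when $s>(1-\rho)/\rho$. It then retains only $a_1+a_2$. The patterns $(+,-)$ and $(-,+)$ have the largest possible Hamming distance, yet their projected distributions are identical.

For $\rho=1/5$ the population threshold is $s=4$. At $c=1/4$, condition \eqref{eq:window} lowers it to $s=\sqrt5/2$. For $c=1/4$ and $\rho\ge1/\sqrt5$, the second direction is lost at every $s>0$.

\subsection{One or Two Labels out of Three (Corollary~\ref{cor:rt})}

Let $P$ be uniform on the six vectors in $\{0,1\}^3$ of cardinality one or two. Then $q=3$ and $\nu=2$. For a contrast $a=b^\top y$ with $\one^\top b=0$, the minimizer in \eqref{eq:Tg} is $h=-g(2k-3)a/(2+3g)$. At $c=4/15$ this gives $g_0=1/4$, $\chi(g_0)=17/60$ and $\omega_1=\omega_2=1/121$. Table~\ref{tab:rt} lists the limits. The label contrasts are estimated best near $s=2.95$.

\begin{table}[h]
\centering
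\caption{Limiting squared cosines of the ratio trace at $c=4/15$.}\label{tab:rt}
\begin{tabular}{lcccc}
\hline
Signal strength $s$ & $0.3$ & $3$ & $100$ & $1000$\\
\hline
Each of the two label contrasts & $0.373$ & $0.598$ & $0.174$ & $0.022$\\
Cardinality direction & $0.379$ & $0.658$ & $0.715$ & $0.716$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The rank of the multilabel between-class scatter can greatly overstate what a Fisher projection retains. A nonflat label spectrum makes the trace ratio discard directions even with unlimited data. A nonzero cardinality defect makes the ratio trace discard directions in a finite sample. Both losses appear as the noise decreases, both are absent for single labels, and both are described exactly in proportional dimension by Theorem~\ref{thm:hd}.

\appendix

\section{General Position Lemmas for Theorem~\ref{thm:fixed}}\label{app:generic}

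\begin{lemma}\label{lem:density}
The matrix $\Omega'$ has a density on the symmetric matrices, as does its compression to any fixed subspace. In particular, $\gamma\ne0$ almost surely.
\end{lemma}

\begin{proof}
We have $\Omega'=E^\top QE$ for the fixed matrix $Q=n^{-1}\Pi K\Pi-n^{-2}\Pi KF\Delta^+F^\top K\Pi$, whose rank is at least $n-1-2q\ge d$. The map $E\mapsto E^\top QE$ is a submersion wherever $QE$ has rank $d$, which holds for almost every $E$. It therefore preserves absolute continuity. So does compression, being a linear surjection. Finally, the set $\{\Lambda=0\}$ is null, because it meets each line parallel to $I$ exactly once.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $D\succeq0$ be a fixed matrix of rank $m\le q$ on a space of dimension at least $q$. Almost every symmetric matrix $H$ has the following property: whenever $\beta\in\R$ satisfies $\Lambda(H-\beta D)=0$, every bottom frame $W$ of $H-\beta D$ has $\rank(DW)=m$.
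\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of symmetric matrices having a bottom frame with $\rank(DW)<m$. It is invariant under addition of multiples of $I$. It is also null, because the bottom eigenspace of a matrix from the Gaussian orthogonal ensemble is almost surely unique and is uniformly distributed.

By Fubini's theorem, for almost every $H$ the set $\mathcal I_H=\{\beta:H-\beta D\in\mathcal B\}$ is null. If $H+aI$ violates the stated property, then $a=-\Lambda(H-\beta D)/q$ for some $\beta\in\mathcal I_H$. Such values of $a$ lie in a Lipschitz image of a null set. The set of violating matrices is semialgebraic, hence measurable, and a second application of Fubini's theorem shows that it is null.
\end{proof}

\section{Proof of Theorem~\ref{thm:hd}}\label{app:hd}

\paragraph{Step 1: Normalization and random matrix inputs.}
By scaling, translation and rotation, we may take $\sigma=1$, let $U$ consist of the first $q$ coordinate vectors, and write the data matrix as
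\[
X=[\,FS^{1/2}+E_1,\ E_2\,].
\]
Here $F$ has rows $f(y_i)^\top$, and $E_1\in\R^{n\times q}$ and $E_2\in\R^{n\times(d-q)}$ are independent standard Gaussian matrices. Realize the labels and the noise as initial parts of infinite arrays. It suffices to prove almost sure convergence in this realization.

With $G=\tilde X^\top F/n$, we have $\Sb=GB_nG^\top$, where $B_n=R^\top\diag(n/n_\ell)R\to B$. The norms of $G$ and $\St$ are almost surely bounded. For large $n$, $G$ has rank $q$, and $\Sw\succ0$ by Lemma~\ref{lem:decomp} applied to the empirical label law.

Put $\Omega_n=E_2^\top KE_2/n$. Conditionally on the labels, we use two known facts.
\begin{enumerate}
\item[(R1)] The limiting spectral distribution of $\Omega_n$ has left endpoint $z_*$, and $\lambda_1(\Omega_n)\to z_*$ almost surely \citep{sc1995,bs1999}. Consequently $\lambda_j(\Omega_n)\to z_*$ for each fixed $j$.
\item[(R2)] Let $z=\zeta(g)$ with $0<g<g_*$. If $a_n,b_n\in\R^n$ have bounded norms and are independent of $E_2$, then almost surely
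\[
a_n^\top\bigl[n^{-1}E_2(\Omega_n-zI)^{-1}E_2^\top-g(I+gK)^{-1}\bigr]b_n\to0 .
\]
\end{enumerate}
Fact (R2) is the deterministic equivalent $-z^{-1}(I+gK)^{-1}$ for the resolvent of $\tilde\Omega_n=K^{1/2}E_2E_2^\top K^{1/2}/n$; see \citet[equations (2.1) and (2.9)]{bmp2007}, after rescaling. The form above follows from polarization and the identity
\[
n^{-1}K^{1/2}E_2(\Omega_n-zI)^{-1}E_2^\top K^{1/2}=I+z(\tilde\Omega_n-zI)^{-1}.
\]
The cited result concerns nonreal $z$. It extends to real $z<z_*$ by (R1) and Vitali's theorem.

\paragraph{Step 2: Eliminating the noise coordinates.}
Fix $g<g_*$ and $z=\zeta(g)$. Let $\bar F=[\one,F]$ and $\bar f=(1,f)$. For $b\in\R$ and $w=(w_1,w_2)\in\R^q\times\R^{d-q}$, put $\xi=b\one+Xw$ and
\[
\mathcal Q_n(b,w)=n^{-1}\xi^\top K\xi-z\|w\|^2 .
\]
For $p\in\R^{q+1}$, minimize $\mathcal Q_n-2n^{-1}p^\top\bar F^\top\xi$ over $w_2$. By (R1) this is eventually a strictly convex problem. Its minimum is the value at $w_2=0$ minus
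\[
n^{-2}\varrho^\top E_2(\Omega_n-zI)^{-1}E_2^\top\varrho,\qquad
\varrho=K(b\one+FS^{1/2}w_1+E_1w_1)-\bar Fp .
\]
Write $a=b+f^\top S^{1/2}w_1$ and $\varphi=p^\top\bar f$. By (R2) and the law of large numbers, this quadratic form in $(b,w_1,p)$ converges to
\[
\E[ka^2-2\varphi a]+(\bar k-z)\|w_1\|^2-\E\Bigl[\frac{g}{1+gk}\bigl((ka-\varphi)^2+k^2\|w_1\|^2\bigr)\Bigr].
\]
Since $\bar k-z-\E[gk^2/(1+gk)]=c/g$, the limit equals
\begin{equation}\label{eq:limform}
\min_{\eta\in L^2(P)}\bigl\{\mathcal Q(b,w_1,\eta)-2\E[\varphi(a+\eta)]\bigr\},\qquad
\mathcal Q=\E[k(a+\eta)^2]+\frac{\E\eta^2+c\|w_1\|^2}{g}.
\end{equation}

At $p=0$, the limit is $\E[ka^2/(1+gk)]+(c/g)\|w_1\|^2$, which is positive definite in $(b,w_1)$. Thus $\mathcal Q_n$ is eventually positive definite and at least $c\|w_1\|^2/(2g)$. Choosing $b$ so that $\xi$ is centered gives
\begin{equation}\label{eq:resbound}
\St-zI\succ0,\qquad U^\top(\St-zI)^{-1}U\preceq(2g/c)I .
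\end{equation}

\paragraph{Step 3: The constrained minimum.}
Define
\[
\Psi_n(z)=\bigl(G^\top(\St-zI)^{-1}G\bigr)^{-1},\qquad Y_n(z)=(\St-zI)^{-1}G\,\Psi_n(z).
\]
The minimum of $w^\top(\St-zI)w$ subject to $G^\top w=v$ is $v^\top\Psi_n(z)v$, attained at $w=Y_n(z)v$. This is the same problem as minimizing $\mathcal Q_n$ subject to $n^{-1}\bar F^\top\xi=(0,v)$.

We pass to the limit by Lagrange duality. Minimize the forms of Step~2 over $(b,w_1)$ as well. The minimum values $-p^\top\Phi_np$ converge to $-p^\top\Phi p$, and the minimizing $(b,w_1)$ converge as linear functions of $p$. We have $\Phi\succ0$, since $\mathcal Q$ is positive definite and $(b,w_1,\eta)\mapsto\E[\bar f(a+\eta)]$ is onto. For a constraint value $\bar v$, the constrained minimum is $\bar v^\top\Phi_n^{-1}\bar v$, attained at the minimizer for $p=\Phi_n^{-1}\bar v$. Hence the constrained minimum and its minimizing $w_1$ converge to those of $\mathcal Q$ subject to $\E[\bar f(a+\eta)]=(0,v)$.

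This last constraint says that $a+\eta=f^\top v+h$ with $h\in\cA^\perp$. By orthogonality,
\[
\mathcal Q=\E\bigl[k(f^\top v+h)^2+h^2/g\bigr]+\frac{b^2+\|v-S^{1/2}w_1\|^2+c\|w_1\|^2}{g}.
\]
The minimum is $v^\top\Psi_gv$, attained with $b=0$ and $w_1=\Xi v$. Thus $\Psi_n(z)\to\Psi_g$ and $U^\top Y_n(z)\to\Xi$, simultaneously for all rational $z<z_*$.

On compact subsets of $(-\infty,z_*)$, the resolvent of $\St$ is eventually bounded by \eqref{eq:resbound}, and $\Psi_n$ is bounded by monotonicity. Differentiation gives
\[
\Psi_n'=-Y_n^\top Y_n,\qquad Y_n'=(\St-zI)^{-1}(Y_n+G\Psi_n').
\]
Hence $\Psi_n$, $\Psi_n'$ and $Y_n$ are uniformly Lipschitz on those sets. The convergence is therefore locally uniform and may be differentiated. Since $-(d\Psi_g/dg)/\zeta'(g)=N_g$, we obtain
\begin{equation}\label{eq:three}
\Psi_n(z)\to\Psi_g,\qquad U^\top Y_n(z)\to\Xi,\qquad Y_n(z)^\top Y_n(z)\to N_g ,
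\end{equation}
locally uniformly in $z=\zeta(g)<z_*$.

By Lemma~\ref{lem:opt}(iii), the ratio trace and determinant ratio select $\col(Y_n(0))$. Their overlap matrix is $U^\top Y_n(Y_n^\top Y_n)^{-1}Y_n^\top U$ at $z=0$. This proves (iv).

\paragraph{Step 4: Eigenvalues.}
Write $w=Y_n(z)v+w'$ with $v=G^\top w$ and $w'\in\ker G^\top$. Then
\begin{equation}\label{eq:split}
w^\top(M(t)-zI)w=v^\top(\Psi_n(z)-tB_n)v+w'^\top(\St-zI)w' .
\end{equation}
The number of eigenvalues of $M(t)$ below $z$ thus equals the number of negative eigenvalues of $\Psi_n(z)-tB_n$. If $z=\zeta(g)$ and $g<g_*$ differs from every $g_j(t)$, this number is eventually
\[
\#\{j:t_j(g)<t\}=\#\{j:\zeta(g_j(t))<z\}.
\]
For an upper bound, the forms $\St$ and $\Omega_n$ agree on $\{w:w_1=0,\ \one^\top E_2w_2=0\}$. By interlacing,
\[
\lambda_q(M(t))\le\lambda_q(\St)\le\lambda_{q+1}(\Omega_n)\to z_* .
\]
Together these statements prove (i).

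The function $\sum_j\zeta(g_j(t))$ is continuous. It equals $qz_*>0$ until an index becomes active, and then decreases strictly to $-\infty$. It therefore has a unique zero $t_\infty$, at which it changes sign. By (i) and Lemma~\ref{lem:opt}(ii), $t^*\to t_\infty$.

It remains to find the overlap of the bottom frames of $M(t^{(n)})$ for any sequence $t^{(n)}\to t$. Choose an orthonormal eigenbasis $e_1,\dots,e_q$ of such a frame's column space, with eigenvalues $\lambda_1\le\dots\le\lambda_q$. Since $\|\Sb\|$ is bounded, $\lambda_j\to\zeta(g_j(t))$.

\paragraph{Step 5: Active indices.}
Fix $g<g_*$ and consider the indices with $g_j(t)=g$. Their number is $\dim\ker(\Psi_g-tB)$. With $v_j=G^\top e_j$, the eigenvalue equation gives
\[
e_j=Y_n(\lambda_j)v_j,\qquad \bigl(\Psi_n(\lambda_j)-t^{(n)}B_n\bigr)v_j=0 .
\]
The $v_j$ are bounded. By \eqref{eq:three} and the Lipschitz bound on $Y_n$, every subsequential limit of these vectors is an $N_g$-orthonormal basis of $\ker(\Psi_g-tB)$. Summing over this group of indices,
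\[
\sum_jU^\top e_je_j^\top U\to\Xi\,Z_g(Z_g^\top N_gZ_g)^{-1}Z_g^\top\,\Xi ,
\]
because the right side does not depend on the limiting basis.

\paragraph{Step 6: Inactive indices.}
We show that $U^\top e_j\to0$ when $g_j(t)=g_*$. Choose $\delta>0$ so that all active limiting eigenvalues lie below $z_*-2\delta$. Let $z=\zeta(g)\in(z_*-\delta,z_*)$ with $g<g_*$. The decomposition \eqref{eq:split} gives
\[
(M(t^{(n)})-zI)^{-1}=Y_n(\Psi_n-t^{(n)}B_n)^{-1}Y_n^\top+(\St-zI)^{-1}-Y_n\Psi_n^{-1}Y_n^\top .
\]
In the spectral expansion of the left side, the negative terms eventually sum to a matrix bounded below by $-\delta^{-1}I$. Using \eqref{eq:resbound} and \eqref{eq:three}, we obtain
\begin{equation}\label{eq:edge}
\limsup_n\frac{\|U^\top e_j\|^2}{z_*-z}\le\|\Xi\|^2\,\|(\Psi_g-tB)^{-1}\|+\frac{2g_*}{c}+\frac1\delta .
\end{equation}

Now let $g\uparrow g_*$. For active $i$, the difference $t_i(g)-t$ stays away from zero. For inactive $i$, we have $t_i(g)-t\ge t_i(g)-t_i(g_*)$. This is at least a constant times $g_*-g$, because
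\[
\Psi_g-\Psi_{g_*}\succeq c\,(g^{-1}-g_*^{-1})(S+cI)^{-1}.
\]
The right side of \eqref{eq:edge} is therefore $O(1/(g_*-g))$. Since $\zeta'(g_*)=0$, we have $z_*-z=O((g_*-g)^2)$. Letting $g\uparrow g_*$ gives $U^\top e_j\to0$.

Steps~5 and~6 show that the overlap matrix tends to $\mathcal O(t)$. Taking $t^{(n)}=t^*$ proves (ii), and taking $t^{(n)}=2$ proves (iii). \qed

\end{document}
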